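# Within one trip of optimal: additive guarantees for a bulk-cargo case of the ship-to-shore problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** OR in defence; Ship-to-shore problem; Approximation algorithms; Column generation; Computational complexity

## Abstract

In an amphibious operation, fuel and water are brought ashore by connectors of different sizes. Minimising the makespan is known to be strongly NP-hard, even for one commodity and equal distances, and without priority, resource set, refuelling or (un)loading constraints. We ask how many trips this hardness costs and show that the answer is one. For this case, with arbitrary capacities and speeds, we give a polynomial-time algorithm that completes all deliveries by the optimal makespan, except for at most one delivery per distinct capacity. It therefore loses at most one round trip, which is best possible unless P = NP. The algorithm rests on a rounding theorem for covering bins of different sizes: if the pattern relaxation is feasible, then one additional item of each size suffices for an integer solution. For general travel times, counting the final return, we lose at most $2K+\varepsilon$ longest round trips per connector. Here $K$ is the number of classes of connectors with proportional travel times, and a linear dependence on $K$ is unavoidable unless P = NP. Under the same assumption, no constant additive guarantee is possible once priority levels or resource sets are imposed.

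## 1. Introduction

When a coastal area has to be supplied from the sea, much of the cargo consists of bulk goods such as fuel and drinking water. Landing craft and helicopters, called *connectors*, shuttle between a sea base (SB) and a number of landing areas (LAs). A trip serves a single LA, so capacity that this LA does not need is wasted. The planner must therefore match connector sizes to demands.

Wagenvoort et al. (2025) study this task as a special case of the ship-to-shore problem. Their Theorem 2 shows that it is strongly NP-hard with one commodity, unit travel times and no coordination between connectors. The reduction concerns an operation in which each connector sails once, and it leaves open what happens in longer operations. If every round of trips is a hard partitioning problem, an efficient algorithm might waste some capacity in every round and fall further and further behind. We therefore ask: *how many trips beyond the optimum does a polynomial-time planner need?*

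We make three contributions. All concern a single commodity and assume that connectors are not delayed by refuelling or by occupied (un)loading spots.

First, we show that one extra trip suffices if all LAs are equally far away and accessible, and there are no priority levels or resource sets (Theorem 4). This holds for any number of connectors and LAs, with arbitrary capacities, speeds and demands encoded in binary. Only one connector of each capacity needs the extra trip. Standard rounding of a linear programme gives a bound of $m-1$ extra trips per capacity, where $m$ is the number of distinct capacities. We reduce this to one by merging the supply constraints one at a time, starting with the smallest connectors.

Second, we extend the method to general travel times, again without priority levels or resource sets (Theorem 5). If the fleet has $K$ classes of connectors with proportional round-trip times, each connector loses at most $2K+\varepsilon$ times its longest round trip. When (un)loading times are zero and all LAs are accessible, $K=1$ for any distances and speeds.

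Third, we show where such guarantees end, assuming P ≠ NP. With priority levels or resource sets, the loss does accumulate over the rounds (Theorem 1). With access restrictions, it must grow linearly in $K$ (Theorem 2).

Section 2 defines the problem and Section 3 discusses earlier work. Section 4 contains the hardness results and the linear programming model. We solve this model in Section 5 and round its solution in Section 6, which contains the main idea. Section 7 concludes.

## 2. Problem definition

We have one SB, a set of landing areas $\Lambda=\{1,\dots,n\}$ and a set of connectors $\mathcal C$. Landing area $j$ needs $d_j$ units of a commodity. Connector $c$ can carry any whole number of units up to its capacity $a_c$. A round trip of $c$ to $j$, including (un)loading, takes time $p_{cj}$, where $p_{cj}=\infty$ if $c$ cannot access $j$. All finite data are positive integers encoded in binary. Every connector can access some LA, and every LA can be accessed by some connector.

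Connectors start at the SB at time zero and never wait for an (un)loading spot or for fuel. Except in Theorem 1, there is one priority level and there are no resource sets. We call this the *bulk problem*.

A *plan* specifies the number of trips $z_{cj}\in\mathbb Z_{\ge0}$ of each connector to each LA that it can access, such that $\sum_c a_cz_{cj}\ge d_j$ for all $j$. Each connector executes its trips consecutively, in any order. Our algorithms output the numbers $z_{cj}$. We denote the optimal makespan by $T^*$.

### 2.1. Travel times

In the *equidistant case*, $p_{cj}=p_c$ for all $j$, and a delivery of $c$ is completed $f_c\le p_c$ time units after the start of its trip. The makespan is the time of the last delivery. By time $T$, connector $c$ can complete
$$n_c(T)=\max\{0,\lfloor (T-f_c)/p_c\rfloor+1\}$$
deliveries. The special case of Wagenvoort et al. (2025, Theorem 2) has zero (un)loading times, $f_c=1$ and $p_c=2$. We call it the *unit case*.

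In the *general case*, the times $p_{cj}$ are arbitrary. Here we take the makespan to be $\max_c\sum_jp_{cj}z_{cj}$, the time at which all connectors are back. This exceeds the time of the last delivery by at most one return journey.

Two connectors belong to the same *class* if they can access the same LAs and their round-trip times are proportional. Their capacities may differ. Let $K$ be the number of classes, and let $t_{kj}$ be the round-trip times of a fixed member of class $k$. Each connector $c$ in class $k$ then has a rational relative speed $v_c>0$ with $p_{cj}=t_{kj}/v_c$. Throughout, terms for inaccessible LAs are omitted from sums.

## 3. Literature review

We first discuss the ship-to-shore problem and then the covering and packing problems that are closest to our setting.

### 3.1. The ship-to-shore problem

Christafore Jr. (2017) and Strickland (2018) construct schedules for bulk fuel with a heuristic in three phases. Wagenvoort et al. (2025) incorporate resource sets, prove NP-hardness, and develop a branch-and-price algorithm and a greedy heuristic. We are not aware of a published additive guarantee for a polynomial-time algorithm, even in the unit case.

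### 3.2. Related problems

For a fixed makespan, the equidistant case asks whether a stock of items (trips) can cover bins of different sizes (LAs). Approximation results for covering usually give up part of the demand. Jansen and Solis-Oba (2003) cover almost the optimal number of identical bins, and Azar and Epstein (1998) cover almost all of each bin. In our problem all demand must be met.

Closest to our rounding theorem is the work of Chakrabarty et al. (2017) on convex relaxations of the set of sufficient stocks. They give a relaxation whose integer points become sufficient when item sizes are doubled. They also show that no convex relaxation achieves this with a factor of 1.001. Our Theorem 3 shows that the sizes can be left unchanged if one item of each size is added.

Akrami et al. (2026) use extra copies of goods to obtain fair allocations, with at most one copy per good for additive valuations. Under that rule a stock of equal goods may be doubled, whereas we enlarge it by a single item.

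In bin packing, additive errors are measured in bins (Karmarkar & Karp, 1982). A recent preprint shows that no constant error is achievable in polynomial time unless P = NP, and that the additive gap of the pattern relaxation is unbounded (OpenAI, 2026). For packing into bins of different sizes, two item sizes can be handled exactly (McCormick et al., 2001), while six make the problem NP-hard (Koutecký & Zink, 2020).

We use several established tools. The pattern formulation goes back to Gilmore and Gomory (1961), and its solution by approximate separation to Karmarkar and Karp (1982). Lemma 1 is the usual count of fractional variables, as in Lenstra et al. (1990), and we apply it repeatedly in the manner of iterative relaxation (Lau et al., 2011). Treating small items by volume is familiar from Fernandez de la Vega and Lueker (1981). Our pricing algorithm combines residue classes (Gomory, 1965) with dynamic programming on rounded values (Ibarra & Kim, 1975). What is new in the rounding is that the boundary between small and large items moves, so that each item size pays for one fractional bin.

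## 4. Mathematical model and complexity

Section 4.1 shows which guarantees cannot be achieved. Section 4.2 introduces the relaxation on which our algorithms are based.

### 4.1. Computational complexity

We first add coordination to the unit case in one of two ways:

1. The demand of each LA is a resource set, with no time allowed between its deliveries.
2. The demand of each LA has its own priority level.

Unloading takes no time in the unit case. Hence, in the first variant, all deliveries to an LA are simultaneous. In the second, a level may start at the instant at which the previous level is completed.

**Theorem 1.** *Let $0<\delta<1$. Unless P = NP, no polynomial-time algorithm guarantees a makespan of at most $T^*+(T^*)^{1-\delta}$ for the unit case with resource sets. The same holds for the unit case with priority levels.*

**Proof.** We replicate the reduction of Wagenvoort et al. (2025) from 3-Partition. An instance consists of $3s$ integers strictly between $B/4$ and $B/2$ with sum $sB$. It is NP-hard to decide whether they can be divided into $s$ groups of sum $B$, even if $B$ is polynomially bounded (Garey & Johnson, 1979).

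Create one connector for each integer, with that integer as its capacity. Let $N=(sB)^{\lceil1/\delta\rceil}$ and create $Ns$ LAs with demand $B$. For a yes-instance, we can serve $s$ LAs at each of the times $1,3,\dots,2N-1$, in order of priority. Thus $T^*\le2N-1$ in both variants.

Now consider a schedule for a no-instance. By reducing loads, we may assume that each LA receives exactly $B$ units. Let round $r$ consist of the deliveries in $[2r-1,2r+1)$. A connector delivers at most once per round.

Suppose that some round delivers $sB$ units, so that every connector delivers a full load. At most two LAs receive part, but not all, of their demand in this round. Indeed, with resource sets there are none, and with priority levels only the first and last LA served in the round can be of this kind. These LAs receive less than $2B$ units together, so at least $s-1$ LAs are served entirely within the round. This gives $s-1$ disjoint groups of capacity $B$. The remaining connectors also have total capacity $B$, a contradiction.

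Every round therefore delivers at most $sB-1$ units, and at least $N+N/(sB)$ rounds are needed. The makespan is at least $2N-1+2N/(sB)$. By the choice of $N$, this exceeds $2N-1+(2N-1)^{1-\delta}$. An algorithm with the stated guarantee would thus decide 3-Partition. ■

Next, we consider access restrictions without any coordination.

**Theorem 2.** *There is a constant $\gamma>0$ such that, unless P = NP, no polynomial-time algorithm guarantees a makespan of at most $T^*+\gamma K$ for the general case, where $K$ is part of the input. This holds even with two distinct capacities and all finite round-trip times equal to one.*

**Proof.** For some $0<\sigma<1/5$, it is NP-hard to approximate Vertex Cover within a factor $1+\sigma$ in graphs of maximum degree three (Alimonti & Kann, 2000). Let $\gamma=\sigma/4$. Consider such a graph $(V,E)$ without isolated vertices, and let $\nu$ be the size of a minimum vertex cover.

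For $N=1,\dots,|V|$, create the following instance. Each vertex $v$ is an LA with demand $N\deg(v)$. Each edge is a connector of capacity one that can access its two endpoints. One large connector of capacity $3N$ can access all LAs.

Take $N=\nu$. The large connector can serve a minimum vertex cover, while each edge makes $N$ trips to its endpoint outside the cover, if it has one. Hence $T^*\le\nu$. Moreover, $K\le|E|+1\le3\nu+1\le4\nu$. An algorithm with the stated guarantee thus returns a plan with makespan $T\le(1+\sigma)\nu<6\nu/5$.

Let $S$ be the set of LAs visited by the large connector, so that $|S|\le T$. Suppose that an edge $uv$ has no endpoint in $S$, and let $D=\deg(u)+\deg(v)\le6$. Then $u$ and $v$ receive at most $(D-1)T<D\nu$ units, which is less than their demand. Therefore $S$ is a vertex cover. Running the algorithm for all $N$ and keeping the smallest cover gives a $(1+\sigma)$-approximation. ■

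### 4.2. Linear programming formulation

We use one formulation for both cases. It has an index set $I$ with capacities $a_i$ and budgets $b_i$. A trip of index $i$ to LA $j$ uses $q_{ij}$ units of budget. For a target makespan $T$, these data are chosen as follows.

- In the equidistant case, $I=\{1,\dots,m\}$ indexes the distinct capacities $a_1>\dots>a_m$. We set $q_{ij}=1$, and $b_i$ is the sum of $n_c(T)$ over the connectors of capacity $a_i$.
- In the general case, $I=\mathcal C$, $q_{cj}=p_{cj}$ and $b_c=T$.

Let $\tau_i$ be the largest finite $q_{ij}$ over all $j$. A *pattern* for LA $j$ is a vector $z\in\mathbb Z_{\ge0}^I$ with $a\cdot z\ge d_j$ that uses only indices with access to $j$. Let $\mathcal Z_j$ be the set of these patterns. The relaxation $\mathrm{LP}(b)$ asks for weights $\lambda_{jz}\ge0$, finitely many of them positive, such that
$$\sum_{z\in\mathcal Z_j}\lambda_{jz}=1\qquad j\in\Lambda,\tag{1}$$
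$$\sum_{j\in\Lambda}q_{ij}x_{ij}\le b_i\qquad i\in I,\tag{2}$$
where $x_{ij}$ is shorthand for $\sum_z\lambda_{jz}z_i$.

Constraints (1) select a mixture of patterns for each LA, and constraints (2) impose the budgets. If a plan with makespan at most $T$ exists, then $\mathrm{LP}(b)$ is feasible. The converse fails, as is known from instances of the following kind for the skiving stock problem (Martinovic & Scheithauer, 2016).

**Example 1.** Consider the equidistant case with $a=(21,14,6)$, $b=(1,2,6)$ and two LAs with demand 42. For both LAs, give weights $1/4$, $1/3$ and $5/12$ to the patterns $(2,0,0)$, $(0,3,0)$ and $(0,0,7)$. This solves $\mathrm{LP}(b)$. However, the total capacity is 85. In a plan, an LA that does not receive the trip of capacity 21 would need trips of total capacity exactly 42. This is impossible with at most two trips of capacity 14 and six of capacity 6.

We call an LA *split* if at least two of its patterns have positive weight.

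**Lemma 1.** *Let each LA in $F\subseteq\Lambda$ have an explicit list of patterns. Suppose that some weights on these lists satisfy (1) for $j\in F$ and $r\ge1$ further linear inequalities. Then such weights with at most $r-1$ split LAs can be found in polynomial time.*

**Proof.** Write the last inequality in the form "$\le$" and minimise its left-hand side subject to the other constraints. An optimal vertex satisfies the last inequality as well, and it has at most $|F|+r-1$ positive weights. Every LA accounts for at least one of these, and every split LA for at least two. ■

## 5. Column generation

In this section we solve the relaxation up to a small fraction of one trip. A relative error would not suffice, since the number of trips can be exponential in the input size.

### 5.1. Pricing problem

The pricing problem asks for a cheapest pattern for one LA. It is an unbounded covering knapsack problem, which we solve with a labelling algorithm.

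**Lemma 2.** *Let $a_1,\dots,a_\mu$ and $d$ be positive integers, and let $y\in[0,1]^\mu$ and $\delta\in(0,1]$ be rational. In time polynomial in the input size and $1/\delta$, we can find $z\in\mathbb Z_{\ge0}^\mu$ with $a\cdot z\ge d$ whose cost $y\cdot z$ exceeds the minimum by at most $\delta$. The entries of $z$ are at most $2d$.*

**Proof.** Let $\rho=\min_iy_i/a_i$ and $\bar y_i=y_i-\rho a_i\ge0$. For a vector $u$, write $V(u)=a\cdot u$ and $R(u)=\bar y\cdot u$, so that $y\cdot u=\rho V(u)+R(u)$.

Let $z^*$ be an optimal pattern that is componentwise minimal. Its entries are at most $d$. Using only an index that attains $\rho$ gives a pattern of cost at most $\rho d+1$, so $R(z^*)\le1$. Let $g$ maximise $a_gz_g^*$. Then
$$a_gz_g^*\ge d/\mu.\tag{3}$$
We try every index, so we may assume that $g$ is known. Let $u^*$ equal $z^*$ with entry $g$ set to zero. Then $R(u^*)\le1$, and $V(u^*)<d$ by minimality.

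A *bundle* consists of $2^r$ trips of one index $i\ne g$, where $0\le r\le\lfloor\log_2d\rfloor$. There are at most $L=\mu(\lfloor\log_2d\rfloor+1)$ bundles, and $u^*$ is a sum of distinct bundles. Let $\eta=\delta/(L(\mu+2))$.

We start with the zero vector as the only label and process the bundles one by one. For every stored label, we also create the label with the current bundle added. We discard labels with $V(u)>2d$ or $R(u)>2$, and place each remaining label in the cell
$$\left(\left\lfloor\frac{V(u)}{\eta d}\right\rfloor,\ \left\lfloor\frac{R(u)}{\eta}\right\rfloor,\ \left\lfloor\frac{V(u)\bmod a_g}{\eta a_g}\right\rfloor\right).$$
In each cell we keep one label with the largest value of $V(u)\bmod a_g$. At the end, we complete every label to a pattern with as few trips of index $g$ as possible, and return the cheapest result. There are $O(\eta^{-3})$ cells, so the running time is polynomial. All entries are at most $2d$.

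Let $u^l$ be the part of $u^*$ formed by the first $l$ bundles. We claim that after these bundles there are a stored label $u$ and an integer $\theta\in[0,l\eta a_g]$ with
$$|V(u)-V(u^l)|\le l\eta d,\qquad|R(u)-R(u^l)|\le l\eta,\qquad V(u)\equiv V(u^l)+\theta\pmod{a_g}.$$
This holds for $l=0$. For the next bundle, extend $u$ in the same way as $u^l$. The resulting label is not discarded, because $l\eta\le1$. Replacing it by the label kept in its cell changes $V$ by less than $\eta d$ and $R$ by less than $\eta$. It also raises the residue by an amount in $[0,\eta a_g)$. This proves the claim.

For the final label we can therefore write $V(u)=V(u^*)+\theta+\kappa a_g$ with $\kappa\in\mathbb Z$, where
$$-\theta-L\eta d\le\kappa a_g\le L\eta d\le d/\mu.$$
By (3), $\kappa\le z_g^*$. Adding $z_g^*-\kappa$ trips of index $g$ to $u$ gives a pattern $z$, since $V(z)=V(z^*)+\theta\ge d$. Its cost satisfies
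$$\begin{aligned}
y\cdot z-y\cdot z^*&=\rho\theta+R(u)-R(u^*)-\kappa\bar y_g\\
&\le\theta\,\frac{y_g}{a_g}+L\eta+L\eta\,\frac{d\,\bar y_g}{a_g}\\
&\le L\eta(2+\mu)=\delta.
\end{aligned}$$
The last inequality uses $\theta\le L\eta a_g$ and $d\bar y_g/a_g\le\mu z_g^*\bar y_g\le\mu R(z^*)\le\mu$. The algorithm's completion of $u$ costs no more than $z$. ■

### 5.2. Restricted master problem

The pricing algorithm lets us generate a sufficient set of patterns of polynomial size.

**Lemma 3.** *Let $\varepsilon\in(0,1]$ be rational. In time polynomial in the input size and $1/\varepsilon$, we can either establish that $\mathrm{LP}(b)$ is infeasible or find a solution of $\mathrm{LP}(b+\varepsilon\tau)$.*

**Proof.** Consider minimising $\xi\in\mathbb R$ subject to the constraints of $\mathrm{LP}(b+\xi\tau)$. The dual solutions of value at least $\varepsilon$ are the pairs $(\alpha,y)$ with
$$y\ge0,\qquad\tau\cdot y=1,\qquad\sum_j\alpha_j\ge b\cdot y+\varepsilon,\tag{4}$$
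$$\alpha_j\le\sum_iq_{ij}y_iz_i\qquad j\in\Lambda,\ z\in\mathcal Z_j.\tag{5}$$
Given a separation routine and a bound on the encoding length of the inequalities, the ellipsoid method decides in polynomial time whether such a system has a solution (Grötschel et al., 1988). Only patterns with entries at most $2d_j$ are needed in (5).

At a query point, we first check (4). If it holds, all prices $q_{ij}y_i$ lie in $[0,1]$, and we apply Lemma 2 to each LA with $\delta=\varepsilon/(2n)$. If a returned pattern violates (5), it provides a separating inequality. Otherwise, every pattern of every LA $j$ costs at least $\alpha_j-\delta$. Any solution of $\mathrm{LP}(b)$ would then satisfy
$$b\cdot y\ge\sum_j\sum_iq_{ij}y_ix_{ij}\ge\sum_j\alpha_j-\varepsilon/2\ge b\cdot y+\varepsilon/2.$$
In this event we stop and report that $\mathrm{LP}(b)$ is infeasible.

If we never stop in this way, every query point is separated. The ellipsoid method then establishes that (4) and the polynomially many generated inequalities have no common solution. We restrict the primal problem to the generated patterns, together with one arbitrary minimal pattern per LA. This restricted problem is feasible and bounded, and by duality its optimum is below $\varepsilon$. Solving it gives the required weights. ■

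## 6. Rounding algorithm

We treat the equidistant case in Section 6.1 and general travel times in Section 6.2.

### 6.1. Equal distances

By Lemma 1, at most $m-1$ LAs need to be split. Rounding them independently could require an extra trip of the largest capacity for each of them. To avoid this, we place the smallest capacities in a *pool*, of which only the total volume is constrained.

Each capacity that joins the pool removes one constraint, so one more LA can be given a single pattern. The pooled part of that pattern is then filled with whichever pooled trips remain. The shortage is at most the capacity that has just joined, and one extra trip of that capacity makes up for it.

Let $b$ be integral, and suppose that we have a solution of $\mathrm{LP}(b+\varepsilon\mathbf 1)$. We maintain a set $F$ of unserved LAs and the numbers $\beta_h$ of unused trips of capacity $a_h$. Initially $F=\Lambda$ and $\beta=b$. System $S(i)$ consists of the $i$ inequalities
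$$\sum_{j\in F}x_{hj}\le\beta_h+\varepsilon\qquad h<i,\tag{6}$$
$$\sum_{j\in F}\sum_{h\ge i}a_hx_{hj}\le\sum_{h\ge i}a_h(\beta_h+\varepsilon).\tag{7}$$

The algorithm executes the following steps. Lemma 1 is always applied to the patterns of the given solution. Assigned trips are subtracted from $\beta$, except for the extra trip in Step 4.

**STEP 0:** Apply Lemma 1 to $S(m)$. Assign to each unsplit LA its pattern and remove it from $F$. Then execute Steps 1–4 for $i=m-1,\dots,1$.

**STEP 1:** If $|F|<i$, proceed to the next value of $i$. Otherwise, apply Lemma 1 to $S(i)$ and select an unsplit LA $j$, with pattern $z$.

**STEP 2:** For each $h<i$, assign $z_h$ trips of capacity $a_h$ to $j$.

**STEP 3:** Let $w=\sum_{h\ge i}a_hz_h$ and $u=0$. For $h=i,\dots,m$, assign $\min\{\beta_h,\lfloor(w-u)/a_h\rfloor\}$ trips of capacity $a_h$ to $j$ and add their volume to $u$.

**STEP 4:** If $u<w$, assign one extra trip of capacity $a_i$ to $j$. Remove $j$ from $F$.

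**Theorem 3.** *Consider the equidistant case with $b\in\mathbb Z_{\ge0}^m$ and $0\le\varepsilon\le1/(2m)$. Any solution of $\mathrm{LP}(b+\varepsilon\mathbf 1)$ can be turned in polynomial time into a plan with at most $b_i+1$ trips of capacity $a_i$ for $i<m$, and at most $b_m$ trips of capacity $a_m$. If $\varepsilon=0$, the extra trip of capacity $a_1$ can be avoided as well.*

**Proof.** We show that after iteration $i$,

- $\beta$ is non-negative and integral,
- the current weights satisfy $S(i)$, and
- $|F|\le i-1$.

We regard Step 0 as iteration $m$. Initially, $S(m)$ is equivalent to (2). Serving an unsplit LA by its pattern lowers both sides of each inequality equally, so $S(m)$ is preserved. In particular, $\beta_h\ge-\varepsilon>-1$ for all $h$, and hence $\beta_h\ge0$ by integrality. Lemma 1 gives $|F|\le m-1$.

Now consider iteration $i<m$. At its start, $S(i+1)$ holds and $|F|\le i$. Adding $a_i$ times inequality (6) for $h=i$ to inequality (7) of $S(i+1)$ shows that $S(i)$ holds. If $|F|<i$, there is nothing left to prove. If $|F|=i$, Lemma 1 leaves at most $i-1$ LAs split, so the LA $j$ in Step 1 exists.

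For $h<i$, inequality (6) gives $z_h\le\beta_h+\varepsilon$, and hence $z_h\le\beta_h$. The trips in Step 2 are therefore available. Step 3 uses only available trips and keeps $u\le w$.

We claim that $w-u\le a_i$ after Step 3. If a trip of some capacity $a_h$ with $h\ge i$ remains unused, then it did not fit, so $w-u<a_h\le a_i$. Otherwise, the whole pool has been assigned to $j$, and (7) gives
$$w\le u+\varepsilon\sum_{h\ge i}a_h\le u+a_i.$$
After Step 4, LA $j$ thus has trips of total capacity at least $\sum_{h<i}a_hz_h+w=a\cdot z\ge d_j$.

When $j$ is served and removed, both sides of (6) decrease by $z_h$. The left-hand side of (7) decreases by $w$, and its right-hand side by $u\le w$. Hence $S(i)$ still holds, and $|F|=i-1$.

After iteration 1, all LAs have been served. An extra trip of capacity $a_i$ is used only in iteration $i<m$, and at most once. The algorithm solves at most $m$ linear programmes of polynomial size.

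Finally, suppose that $\varepsilon=0$. In iteration 1, inequality (7) shows that the unused trips have total capacity at least $w\ge d_j$. We can assign all of them to the last LA, without an extra trip. ■

**Example 2.** In Example 1, system $S(2)$ allows one trip of capacity 21 and a pooled volume of 64. It is satisfied if LA 1 uses $(0,3,0)$, while LA 2 uses $(2,0,0)$ and $(0,3,0)$ with weight $1/2$ each. Step 3 assigns two trips of capacity 14 and two of capacity 6 to LA 1. The shortage of 2 is covered by an extra trip of capacity 14. The unused trips have total capacity $21+4\cdot6=45$, which suffices for LA 2.

Combining Theorem 3 with Lemma 3 gives our main result.

**Theorem 4.** *For the equidistant case of the bulk problem, a plan with the following properties can be computed in polynomial time. All deliveries are completed by $T^*$, except for at most one delivery for each capacity other than the smallest. If connector $c$ makes such a late delivery, it completes it by $T^*+p_c$.*

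**Proof.** Let $\varepsilon=1/(2m)$, and note that $\tau=\mathbf 1$. For an integer $T\ge1$, apply Lemma 3 to the budgets of Section 4.2. Call $T$ *accepted* if a solution is returned and *rejected* otherwise, and regard $T=0$ as rejected.

Every rejected value is smaller than $T^*$. In particular, the upper bound $(\max_cp_c)\sum_jd_j$ on $T^*$ is accepted. Bisection between a rejected and an accepted value yields an accepted $T$ for which $T-1$ is rejected. This does not require acceptance to be monotone. Since $T^*$ is an integer, $T\le T^*$.

Apply Theorem 3 to the solution for $T$. For each $i$, distribute up to $b_i$ trips over the connectors of capacity $a_i$, giving at most $n_c(T)$ to connector $c$. These deliveries are completed by $T$. At most one trip of this capacity remains, and none remains for $i=m$. Any connector $c$ of this capacity can complete it by $f_c+n_c(T)p_c\le T+p_c$. ■

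In the unit case, the makespan of every plan is an odd integer. A plan with makespan below $T^*+2$ is therefore optimal, and finding one is NP-hard by Wagenvoort et al. (2025, Theorem 2). This settles the question from the introduction.

**Corollary 1.** *For the unit case, a makespan of at most $T^*+2$, that is, one round trip above the optimum, can be achieved in polynomial time. No smaller additive constant can be guaranteed unless P = NP.*

### 6.2. General travel times

When distances differ, a unit of volume is more costly at a distant LA. We therefore measure the pool in volume multiplied by travel time, which we call *work*, and we keep one pool per class. A trip of connector $c$ in class $k$ to LA $j$ requires $a_ct_{kj}$ units of work. A time budget $b_c$ corresponds to $a_cv_cb_c$ units.

**Theorem 5.** *Consider the general case of the bulk problem with $K$ classes, and let $\varepsilon\in(0,1]$ be rational. In time polynomial in the input size and $1/\varepsilon$, we can compute a plan in which each connector $c$ is back by*
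$$T^*+(2K+\varepsilon)\tau_c,$$
*where $\tau_c$ is its longest finite round-trip time.*

**Proof.** Bisection with Lemma 3, as in Theorem 4, gives a value $T\le T^*$ and a solution of $\mathrm{LP}(b)$ with $b_c=T+\varepsilon\tau_c$. We construct a plan in which all but at most $2K$ trips of each connector $c$ fit within time $b_c$.

Number the connectors of each class in order of non-increasing capacity, and call this number the *rank*. Let $M$ be the largest rank, and let $\mathcal C_k(i)$ be the set of connectors of class $k$ with rank at least $i$. We maintain the set $F$ of unserved LAs and the unused work $W_c\ge0$ of each connector. Initially $F=\Lambda$ and $W_c=a_cv_cb_c$. System $S'(i)$ consists of
$$\sum_{j\in F}t_{kj}a_cx_{cj}\le W_c\qquad\text{for each class $k$ and each $c$ in it of rank below $i$},\tag{8}$$
$$\sum_{j\in F}t_{kj}\sum_{c\in\mathcal C_k(i)}a_cx_{cj}\le\sum_{c\in\mathcal C_k(i)}W_c\qquad\text{for each class $k$}.\tag{9}$$
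It has at most $Ki$ inequalities and is implied by $S'(i+1)$. Initially, $S'(M)$ is equivalent to (2).

*Serving one LA at stage $i$.* Suppose that $S'(i)$ holds, and that $j\in F$ has integral $x_{cj}$ for all connectors of rank below $i$. Each such connector makes $x_{cj}$ trips to $j$, and we subtract the corresponding work from $W_c$. By (8), this work is available.

Next, consider each class $k$ for which $w_k=\sum_{c\in\mathcal C_k(i)}a_cx_{cj}$ is positive. All its connectors can access $j$. By (9), we can withdraw $t_{kj}w_k$ units of work from $\mathcal C_k(i)$. We do so one connector at a time, moving on only when the current connector has no work left.

If $a_ct_{kj}s_c$ units are withdrawn from connector $c$, then $\sum_ca_cs_c=w_k$. A connector with $s_c>0$ that has no work left makes $\lceil s_c\rceil$ trips to $j$. At most one connector of the class has $s_c>0$ and some work left. If it exists, it makes $\lfloor s_c\rfloor$ trips, and the connector of rank $i$ in class $k$ makes one extra trip to $j$. The latter has the largest capacity in $\mathcal C_k(i)$, so these trips have total capacity at least $w_k$.

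In total, $j$ receives capacity at least $\sum_ca_cx_{cj}\ge d_j$. We remove $j$ from $F$. Both sides of every inequality have decreased equally, so $S'(i)$ still holds.

*Order of service.* First apply Lemma 1 to $S'(M)$. Serve every unsplit LA by its pattern and subtract the work used. This preserves $S'(M)$ and leaves $|F|\le KM-1$.

Then, for $i=M-1,\dots,1$, repeat the following while $|F|\ge Ki$: apply Lemma 1 to $S'(i)$ and serve one unsplit LA at stage $i$. Such an LA exists, because at most $Ki-1$ are split. Since $|F|\le K(i+1)-1$ at the start of the stage, this happens at most $K$ times.

Afterwards, $S'(1)$ holds and at most $K-1$ LAs remain. We serve them at stage 1 with their current weights. This is allowed because no connector has rank below 1.

*Counting trips.* A connector has its number of trips rounded up at most once, since it has no work left afterwards. It makes extra trips only at the stage equal to its rank, and at most $2K-1$ LAs are served at any stage. After deleting at most $2K$ of its trips, the others require no more work than was subtracted from $W_c$. Their total work is thus at most $a_cv_cb_c$, and their total duration is at most $b_c$. Each deleted trip takes at most $\tau_c$, which proves the bound.

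*Running time.* We apply Lemma 1 at most $n+1$ times, always with the same lists of patterns. Until the last application, the work required by a served LA from each connector or pool is integral. The values $W_c$ therefore keep their initial common denominator. The remaining LAs are served from one fixed solution, so all numbers have polynomial size. ■

By Theorem 2, the linear dependence on $K$ is best possible up to a constant factor, unless P = NP. If (un)loading takes no time and travel times equal distance divided by speed, then all round-trip times are proportional to the distances. This gives the following special case.

**Corollary 2.** *Suppose that in the bulk problem (un)loading times are zero and every connector can access every LA. For arbitrary distances, speeds and capacities, a plan in which each connector $c$ is back by $T^*+(2+\varepsilon)\tau_c$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

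## 7. Conclusion

We have determined how much time the NP-hardness of matching connectors to bulk demands can cost. With equal distances and no coordination, the cost is one round trip, regardless of the size of the fleet or the length of the operation. For general travel times, the achievable error is of the order of the number of connector classes. Priority levels and resource sets behave differently, because they can force a loss in every round.

Several questions remain open. We do not know whether the $2+\varepsilon$ trips in Corollary 2 can be reduced to one, or whether a constant bound survives when arbitrary distances are combined with connector-specific (un)loading times. Our guarantees do not cover queues at (un)loading spots. Finally, the polynomial running time relies on the ellipsoid method, and we have not tested the algorithms computationally. The rounding steps apply to any solution of the relaxation, so they could be tested in combination with ordinary column generation.
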